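# Dense Pools Break the Quadratic Barrier for Nearly Saturated Immune-Defectives Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the immune-defectives graph model, $n$ items include $d$ defectives and $r$ inhibitors. Each inhibitor blocks at least one defective, each defective is blocked by at most $c$ inhibitors, and $r,d,c$ are known. Ganesan, Jaggi and Saligrama learn the graph with $O((c+d)^2\log n)$ non-adaptive group tests. They state an $\Omega(d^2)$ lower bound and leave open the nearly saturated case $r=cd-o(d)$. We show that the quadratic bound does not extend to this case. Let $m=d-\lceil r/c\rceil$, require error probability $n^{-\delta}$, and assume $r+d\le n^\theta$ for a fixed $\theta<1/2$. For every fixed $c$ and every feasible $r$, the optimal number of non-adaptive tests is
$$\Theta\big(d^{\min\{2,\;1+(m+1)/c\}}\log n\big).$$
For growing $c$ we determine the order except when $m$ is just below $c$, where a logarithmic gap remains. In particular, if $m=0$, $c\le d/2$ and $c^c\ge d$, one stage of $O(r\log n)$ tests suffices, matching the counting bound for adaptive designs. For large $c$ our design is also a counterexample to the quadratic bound in a range where it was claimed. Finally, for fixed $c\ge3$ and $r=\Theta(d)$, almost every association pattern has sample complexity $\Theta(d^{1+1/c}\log n)$.

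## I. Introduction

Pooled screening can look for pathogenic proteins and for compounds that neutralize them in the same experiment. A compound usually acts on only some of the proteins, so the experiment must also reveal which compound acts on which protein. Ganesan, Jaggi and Saligrama [1] formalized this task as learning an *immune-defectives graph* (IDG). Pathogenic proteins are defectives, and neutralizing compounds are inhibitors. A pool tests positive when it holds a defective but no inhibitor of that defective. This generalizes the model of Farach et al. [2], in which every inhibitor blocks every defective.

Non-adaptive learning is difficult because one expressed defective hides everything else in its pool. The design in [1] therefore uses small pools, which rarely hold two defectives. A given inhibitor then meets a given defective in about one pool out of $d^2$. The lower bounds in [1] indicate that this cost is unavoidable. However, they exclude the case in which the number of inhibitors is nearly the largest that the degree constraint allows, and that case is left there as an open problem.

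We show that large pools are much better in this case. They hold many defectives at once and rely on the unknown inhibitors to silence almost all of them.

**Example 1.** Suppose each defective has at most two inhibitors and $r=2d$, so that each defective has a private pair. Put each item in each pool with probability $1-d^{-1/2}$. A defective is expressed with probability about $1/d$, so a constant fraction of the pools are negative. A pair is missing together with its defective with probability $d^{-3/2}$, and such pools reveal which defective belongs to the pair. Under the assumptions in the abstract, the optimal number of tests is $\Theta(d^{3/2}\log n)$. With two fewer inhibitors, one defective may have no inhibitor at all, and the optimum rises to $\Theta(d^2\log n)$.

*Notations:* We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $h$ for the binary entropy function. We use the bounds $h(x)\le2\sqrt x$ and $h(x)\le x\log(e/x)$. A $\mathcal B(p)$ pool contains each item independently with probability $p$. Harris' inequality [10] states that two functions of independent bits are nonnegatively correlated if they are monotone in the same direction in each bit.

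## II. The IDG Model with Side Information

Among $n$ items are disjoint sets $\mathcal D$ of $d$ defectives and $\mathcal I$ of $r$ inhibitors. We write $c$ for the parameter $I_{max}$ of [1], and assume $1\le c\le r\le cd$.

**Definition 1.** An *association pattern* gives each $u\in\mathcal D$ a set $\mathcal I(u)\subseteq\mathcal I$ of at most $c$ inhibitors, with $\bigcup_u\mathcal I(u)=\mathcal I$. An *association graph* consists of $\mathcal D$, $\mathcal I$ and a pattern. A defective $u$ is *expressed* in a pool that contains $u$ and misses $\mathcal I(u)$. A pool is positive if and only if some defective is expressed in it.

A non-adaptive design is a random list of $T$ pools together with a decoder, both of which may depend on $n,r,d,c$. As in [1], the decoded graph $\hat G$ must satisfy
$$\max_G\Pr\{\hat G\ne G\}\le n^{-\delta}\tag{1}$$
for a fixed $\delta>0$. Let $T^*$ be the least $T$ for which this is possible.

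**Definition 2.** A defective $u$ is *fully immune* if $\mathcal I(u)=\emptyset$. The largest possible number of fully immune defectives is
$$m=d-\lceil r/c\rceil=\lfloor (cd-r)/c\rfloor .$$

For $c\le d$, put
$$\ell=\ln\frac{ed}{c},\qquad \Lambda=d\min\Big\{1,\frac{\ell}{c}\Big\},\qquad \Phi=d\,\big(c+\Lambda^{1/c}\big)\,\Lambda^{m/c}.$$
Since $d/c\le\Lambda\le(d/c)^2$, we have
$$\ell\le\ln(e\Lambda)\le2\ell.\tag{2}$$
Implied constants depend only on $\delta$, $\theta$ and any parameter declared fixed.

Our contributions are as follows.

- For $m<c\le d/2$, we give a design with $O(\Phi\log n)$ tests (Theorem 1). It also refutes the $\Omega(d^2)$ bound of [1, Theorem 5] in part of its stated range (Remark 2).
- For $r+d\le n^\theta$ with $\theta<1/2$, we prove lower bounds against all non-adaptive designs (Theorem 3). Table I shows the resulting orders (Theorem 4). They cover every $r$ when $c$ is fixed, including the perfect matching case $c=1$, $r=d$ that [1] singles out as difficult.
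- For fixed $c\ge3$ and $r/d^{2/c}\to\infty$, almost all patterns can be learned with $O(d^{1+1/c}\log n)$ tests (Theorem 2). This is optimal when $r=\Theta(d)$ and $r+d\le n^\theta$ (Theorem 5). So under the uniform distribution on patterns assumed in [1], the saving extends far from saturation.

**Table I.** Order of $T^*$ when $r+d\le n^\theta$ and $\theta<1/2$. The upper bound of [1] is $O((c+d)^2\log n)$ in every row.

| Regime | $T^*$ |
|---|---|
| $c$ fixed, $m<c$ | $\Theta(d^{1+(m+1)/c}\log n)$ |
| $m=0$, $c\le d/2$ | $\Theta(d(c+d^{1/c})\log n)$ |
| $m\le(1-\eta)c$, $c\le d/2$, $\eta>0$ fixed | $\Theta(\Phi\log n)$ |
| any $m<c\le d/2$ | $\min\{\Phi,d^2\}\log n$, up to a factor $O(\ell)$ |
| $m\ge c$ or $c>d/2$ | $\Theta((c+d)^2\log n)$ |

### A. Prior Works

To our knowledge, the bounds of [1] are the best published ones for this model. We use one of them, [1, Theorem 1]: for all feasible parameters,
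$$T^*=O\big((c+d)^2\log n\big).\tag{3}$$
Work on the model of [2], such as [3] and [4], has no association pattern to recover.

The closest techniques come from learning hypergraphs with edge-detecting queries. Angluin and Chen [5] showed that the exponent of the query complexity depends on the spread of the edge sizes. Balkanski, Hanguir and Wang [6] tune the sampling density to the edge size so that a sample contains a single edge, and then perturb the sample to read off that edge. We use both of these ideas from [6]. Their non-adaptive bound is polynomial in $n$. Their tests are also monotone, whereas here adding an item can turn an outcome either way.

For graphs with $k$ edges, Abasi and Bshouty [7] proved that non-adaptive learning takes $\Theta(k^2\log n)$ queries. Our $\Omega(c^2\log n)$ bound uses the same conditioning idea as their converse. Li, Fresacher and Scarlett [8] showed that random graphs are much cheaper to learn. Like them, we adapt the COMP and DD decoders of classical group testing. The survey [9] describes these decoders and the entropy bounds behind Section IV.

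## III. Pooling Design and Decoding Algorithm

In this section $2\le c\le d/2$. For $c=1$ we have $\Phi\ge d^2$, so (3) already gives $O(\Phi\log n)$ tests.

*Pooling design:* For $m<c$ and a large constant $\beta$, test $T$ independent $\mathcal B(p)$ pools, where
$$q=(e\Lambda)^{-1/c},\qquad p=1-q,\qquad T=\big\lceil\beta\, d\,(c+q^{-1})\,q^{-m}\ln n\big\rceil .\tag{4}$$
Then $T=O(\Phi\log n)$. For $x\ge0$ we have $\frac12\min\{1,x\}\le1-e^{-x}\le\min\{1,x\}$. With (2), this gives $\Lambda/2\le dp\le2\Lambda$, and hence
$$\frac1{2e}\le d\,p\,q^c\le\frac2e,\qquad p\ge\frac1{2c},\qquad 1-q^c\ge\frac12.\tag{5}$$

A *candidate* is a pair $(v,B)$, where $v$ is an item and $B$ is a set of at most $c$ other items. It is *active* in a pool that contains $v$ and misses $B$. The *true* candidates are the pairs $(u,\mathcal I(u))$ with $u\in\mathcal D$. The decoder has two steps.

1. *Step 1 (Elimination).* Discard every candidate that is active in a negative pool. For each $v$, keep the surviving candidates $(v,B)$ with the smallest $|B|$, if there are any. Call the resulting list $\mathcal L$.
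2. *Step 2 (Confirmation).* If $q>1/4$, output $\mathcal L$. Otherwise, output those members of $\mathcal L$ that have $|B|<c$ or are the only active member of $\mathcal L$ in some pool.

**Remark 1.** If $B$ contains the inhibitor sets of $m+1$ defectives, a negative pool that misses $B$ must miss all of these defectives. Step 1 may then fail to discard $(v,B)$. Step 2 removes such candidates without additional tests.

**Theorem 1.** *Let $2\le c\le d/2$ and $m<c$. The design (4) satisfies (1) with $O(\Phi\log n)$ tests and decoding time $n^{c+O(1)}$. There is also a non-adaptive design satisfying (1) with $O(\Phi\log^2 n)$ tests and decoding time $n^{O(1)}$, where the exponent does not depend on $c$.*

**Theorem 2.** *Fix $c\ge3$, and let $d\to\infty$ with $r\le cd$ and $r/d^{2/c}\to\infty$. The design (4), with $m$ replaced by $0$, has $O(d^{1+1/c}\log n)$ tests. For all but an $o(1)$ fraction of the association patterns, its error probability is at most $n^{-\delta}$ for every placement of the pattern among the items.*

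**Remark 2.** Theorem 5 of the arXiv version of [1] asserts $T^*=\Omega(d^2)$ when $r=(c-1)d+kd$ for a constant $0<k<1$. Let $j\to\infty$ through even integers, and take
$$d=j^3,\qquad c=j^2,\qquad r=(c-1)d+d/2,\qquad n=d^4 .$$
Then $m=j/2$ and $\Lambda^{m/c}=O(1)$. Theorem 1 gives $T^*=O(d^{5/3}\log d)$, so the assertion fails.

The argument in [1] writes each outcome as the AND of two virtual outcomes, each of which ignores one group of inhibitors. Consider a pool with two defectives, one blocked only by the first group and the other only by the second. Both virtual outcomes are positive, but the actual outcome is negative. Theorem 3 below proves a quadratic bound under the condition $m\ge c$.

### A. Error Analysis

For a set $B$ of at most $c$ items, define
$$a_u(B)=|\mathcal I(u)\setminus B|,\qquad Z(B)=\{u\in\mathcal D:a_u(B)=0\},\qquad z(B)=|Z(B)|.$$
We omit $B$ when it is clear. Every inhibitor has an association, so $\sum_u a_u\ge r-c$. Therefore
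$$\sum_{u\in\mathcal D}(c-a_u)\le cd-r+c<(m+2)c.\tag{6}$$

**Lemma 1.** *With $\gamma=e^{-5}$, every set $B$ of at most $c$ items satisfies:*

- (P1) $z\le m+1$.
- (P2) $\prod_{u\in\mathcal D}(1-pq^{a_u})\ge\gamma\, q^{\max\{m,z\}}$.
- (P3) *If $q\le1/4$, then* $q^z\prod_{u\notin Z}(1-q^{a_u})\ge\gamma\, q^{\max\{m,z\}}$.

*Proof.* Property (P1) follows from (6).

Suppose $q>1/4$. The function $g(a)=-\ln(1-pq^a)=\sum_{i\ge1}p^iq^{ia}/i$ is convex, so $g(a)\le g(c)+\frac{c-a}{c}g(0)$ on $[0,c]$. Here $g(0)=\ln(1/q)$, and $dg(c)\le2dpq^c<2$ by (5). By (6), the product in (P2) is at least $e^{-2}q^{m+2}\ge\gamma q^m$.

Suppose $q\le1/4$, and now let $g(a)=-\ln(1-q^a)$. Convexity gives $g(a)\le g(c)+\frac{c-a}{c-1}g(1)$ on $[1,c]$. Here $g(1)<1/2$, and $dg(c)\le2dq^c<2$ by (5) and $p\ge3/4$. By (6), $\sum_{u\notin Z}(c-a_u)<(m+2-z)c$. Since $c/(c-1)\le2$,
$$\prod_{u\notin Z}(1-q^{a_u})\ge e^{-2-(m+2-z)}\ge e^{-4}q^{\max\{m-z,0\}} .$$
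This proves (P3). It implies (P2), because $1-pq^a$ equals $q$ for $a=0$ and is at least $1-q^a$ otherwise. ∎

The rest of this subsection uses the definition of $m$ only through (P1)–(P3).

*1) Analysis of the first step:* Call a candidate $(v,B)$ that is not true a *rival* in either of the following cases.

- If $v\notin\mathcal D$, it is a rival of *rank* $c$.
- If $v\in\mathcal D$ and $|B|\le|\mathcal I(v)|$, it is a rival of rank $a_v(B)\ge1$.

In the second case, a rival of rank $a$ arises from $\mathcal I(v)$ by deleting $a$ items and adding at most $a$ items. So, counting both cases, there are at most $n^{3a}$ rivals of rank $a$.

Fix a rival of rank $a$, and condition on its being active in a pool. A defective $u\ne v$ is then expressed with probability at most $pq^{a_u}$. If $v$ is defective, it is expressed with probability $q^a$. Each event "$u$ is not expressed" is increasing in the inhibitors and decreasing in the defectives. By Harris' inequality and (P2), one pool discards the rival with probability at least
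$$\pi=\gamma\,p\,(1-q^a)\,q^{|B|+\max\{m,z(B)\}}.$$

Call the rival *exceptional* if $q\le1/4$, $|B|=c$ and $z(B)=m+1$. Put $\kappa=\gamma/(16e)$.

For a non-exceptional rival, (P1) gives $q^{|B|+\max\{m,z\}}\ge q^{c+m}/4$. Concavity gives $1-q^a\ge\frac ac(1-q^c)\ge\frac a{2c}$. Hence $\pi\ge\kappa a q^m/(cd)$ by (5), and the rival survives all $T$ pools with probability at most $n^{-\kappa\beta a}$.

For an exceptional rival, $1-q^a\ge3/4$, so $\pi\ge\kappa q^{m+1}/d$. It survives with probability at most $n^{-\kappa\beta}$.

Let $\mathscr E_1$ be the event that every surviving rival $(v,B)$ is exceptional and has $B\ne\mathcal I(u)$ for all $u\in\mathcal D$. At most $n^2$ candidates have $B=\mathcal I(u)$ for some $u$. Thus
$$\Pr\{\mathscr E_1\text{ fails}\}\le\sum_{a\ge1}n^{(3-\kappa\beta)a}+n^{2-\kappa\beta}.\tag{7}$$

True candidates always survive. On $\mathscr E_1$, no candidate $(u,B)$ with $u\in\mathcal D$ and $|B|<|\mathcal I(u)|$ survives. So $\mathcal L$ contains all true candidates, and its other members are exceptional rivals. If $q>1/4$, there are no exceptional rivals, and the output is correct.

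*2) Analysis of the second step:* Let $q\le1/4$. A surviving rival is active only in positive pools, where a true candidate is also active. On $\mathscr E_1$ it also has $|B|=c$, so it is not output. It remains to confirm each true candidate $(u,A)$ with $|A|=c$.

Say that a pool *isolates* $u$ if it contains $u$, misses $A$ and $Z(A)\setminus\{u\}$, and meets $\mathcal I(w)$ for every defective $w\notin Z(A)$. By Harris' inequality, (P1), (P3) and (5), this has probability at least
$$p\,q^{c}\,q^{z(A)-1}\prod_{w\notin Z(A)}\big(1-q^{a_w(A)}\big)\ge\gamma\,p\,q^{c+m}\ge\kappa q^m/d.$$
Let $\mathscr E_2$ be the event that every such $u$ is isolated by some pool. It fails with probability at most $n^{1-\kappa\beta}$.

Assume $\mathscr E_1$, and consider a pool that isolates $u$. No other true candidate is active in it. Suppose an exceptional rival $(v,B)\in\mathcal L$ is active. The pool misses $\mathcal I(w)$ for every $w\in Z(B)$, so $Z(B)\subseteq Z(A)$. Since $z(B)=m+1$, (P1) forces $Z(B)=Z(A)$. Then $u\in Z(B)$, so $A\subseteq B$, and hence $A=B$. This contradicts $\mathscr E_1$. Therefore $(u,A)$ is the only active member of $\mathcal L$, and it is output.

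*3) Total error probability:* The decoder is correct on $\mathscr E_1\cap\mathscr E_2$. Take $\beta=(\delta+4)/\kappa$. By (7) and $n\ge6$, the error probability is at most
$$2n^{-\delta-1}+2n^{-\delta-2}\le n^{-\delta}/2.$$
There are at most $n^{c+1}$ candidates, which gives the decoding time. This proves the first part of Theorem 1.

### B. Adaptation for Polynomial-Time Decoding

On $\mathscr E_1\cap\mathscr E_2$, the decoder remains correct if $B$ is restricted to any family $\mathcal F$ that contains all the sets $\mathcal I(u)$. We obtain a small such family from additional non-adaptive tests.

Draw $\lceil\beta'dq^{-m}\ln n\rceil$ independent $\mathcal B(p)$ *base pools*. For each base pool $P$, draw $\lceil\beta'c\ln n\rceil$ independent $\mathcal B(1/(24c))$ pools $Q$, and test each $P\cup Q$. Let $B_P$ be the set of items $s$ for which more than half of these tests with $s\in Q$ are negative. Let $\mathcal F$ consist of the sets $B_P$ of size at most $c$. This uses $O(\Phi\log^2n)$ tests, and $\mathcal F$ has polynomial size.

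Fix $u\in\mathcal D$ and put $A=\mathcal I(u)$. Let $W$ be the set of defectives $w$ with $\mathcal I(w)\cap P=\emptyset$. Call $P$ *good* for $u$ if $u$ is its only expressed defective and $|W|\le6c$.

Condition on $u$ being expressed, which has probability at least $pq^c$. By Harris' inequality, (P1) and (P2), no other defective is expressed with probability at least
$$\prod_{w\ne u}\big(1-pq^{a_w(A)}\big)\ge\gamma q^m .$$
Convexity gives $q^a\le q^c+(c-a)/c$, so by (5) and (6),
$$\mathbb E|W|=\sum_w q^{a_w(A)}\le dq^c+m+2\le3c .$$
By Harris' inequality, further conditioning on no other defective being expressed cannot increase $\mathbb E|W|$. Markov's inequality now shows that $P$ is good with probability at least $\gamma q^m/(4ed)$.

Let $P$ be good for $u$, and condition on $s\in Q$.

- If $s\in A$, the test is positive only if $Q$ meets $W$. This has probability at most $1/4$.
- If $s\notin A$, the test is negative only if $Q$ meets $A$. This has probability at most $1/24$.

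Each item lies in at least $(\beta'/24)\ln n$ of the pools $Q$ in expectation. For a large constant $\beta'$, Chernoff and union bounds show that, with probability at least $1-n^{-\delta}/2$, every $u$ has a good base pool and the first such pool gives $B_P=\mathcal I(u)$. This completes the proof of Theorem 1. ∎

### C. Adaptation for Almost All Association Patterns

We now prove Theorem 2. For fixed $c$ and large $d$, we have $\Lambda=d$ and $q=(ed)^{-1/c}\le1/4$. It suffices to show that, with probability $1-o(1)$, a uniformly random pattern satisfies
$$z(B)\le1\quad\text{and}\quad\sum_{u\notin Z(B)}q^{a_u(B)}=O(1)\qquad\text{for all }B\subseteq\mathcal I\text{ with }|B|\le c.\tag{8}$$
Indeed, $1-x\ge e^{-2x}$ on $[0,1/2]$. So (8) gives (P1)–(P3) with $0$ in place of $m$ and a constant $\gamma=\gamma(c)$, and Section III-A applies.

Condition on all the sets $\mathcal I(w)$ with $w\ne u$, and suppose they leave $f$ inhibitors uncovered. Then $\mathcal I(u)$ is uniform over the sets of size at most $c$ that contain these $f$ inhibitors. There are $\Omega(r^{c-f})$ such sets. Let $S$ be any set of inhibitors that are already covered. At most $O(r^{a-f}(|S|+1)^{c-a})$ of the choices have at most $a$ elements outside $S$, and none do if $a<f$. So, for a constant $C=C(c)$ and $0\le a\le c$,
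$$\Pr\big\{|\mathcal I(u)\setminus S|\le a\ \big|\ (\mathcal I(w))_{w\ne u}\big\}\le C\Big(\frac{|S|+1}{r}\Big)^{c-a}.\tag{9}$$

Apply (9) to $w$ with $S=\emptyset$, and to $u$ with $S=\mathcal I(w)$. Summing over $j=|\mathcal I(w)|$ gives
$$\Pr\{|\mathcal I(u)\cup\mathcal I(w)|\le c\}\le\sum_{j=0}^cO(r^{j-c})\,O(r^{-j})=O(r^{-c}).$$
Since $d^2r^{-c}\to0$, the first part of (8) holds with probability $1-o(1)$.

Next fix $1\le a<c$, and put $t=\lceil d^{a/c}\rceil$. Suppose that, for some $B$, at least $t+c$ defectives have $a_u(B)\le a$. Choose at most $c$ defectives whose inhibitor sets cover $B$. Then $t$ other defectives have $a_u(B)\le a$. Apply (9) with $S=B$ to these $t$ defectives in turn. A union bound over all choices shows that the probability is at most
$$(r+1)^c(d+1)^c\Big(\frac{ed}{t}\,O(r^{a-c})\Big)^t .$$
This is $o(1)$, because $dr^{a-c}/t\le(d^{1/c}/r)^{c-a}\to0$ and $t\ge d^{1/c}$. Hence, with probability $1-o(1)$, every $B$ satisfies
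$$\sum_{u\notin Z(B)}q^{a_u(B)}\le dq^c+\sum_{a=1}^{c-1}(d^{a/c}+c+1)\,d^{-a/c}=O(1).\qquad∎$$

## IV. Lower Bounds for Non-Adaptive Pooling Designs

We prove four lower bounds. The first and the last count the information needed to locate the inhibitors. The other two show that all pools distinguishing two similar graphs can be masked by other defectives. These two use the fact that the error probability in (1) is polynomially small.

**Theorem 3.** *Fix $\delta>0$ and $\theta<1/2$. Let $n$ be sufficiently large and $r+d\le n^\theta$.*

1. *In all cases, $T^*=\Omega(c^2\log n)$.*
2. *If $m\ge c$, then $T^*=\Omega(d^2\log n)$.*
3. *If $m<c\le d/2$, then $T^*=\Omega\big(\min\{d^2/c,\ d\Lambda^{(m+1)/c}\}\log n\big)$.*
4. *If $m<c\le d/2$, then $T^*=\Omega\big(\min\{d^2/\ell,\ cd\Lambda^{m/c}\}\log n\big)$.*

The proof needs two lemmas. The first bounds a masking probability without any assumption on how the pools overlap.

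**Lemma 2.** *Let $X,X_1,\dots,X_k$ be i.i.d. random subsets of $\{1,\dots,T\}$ with $\Pr\{t\in X\}=\alpha_t$. Put $Y=X_1\cup\dots\cup X_k$, and for a fixed set $S$ let $\varphi(S)=-\log\Pr\{S\subseteq Y\}$. If $R$ is a random set independent of $X$, then*
$$\mathbb E\,\varphi(X\cap R)\le\frac1k\sum_{t=1}^T\Pr\{t\in R\}\,h\big((1-\alpha_t)^k\big).$$

*Proof.* It suffices to treat a fixed $R$. Put $X_i'=X_i\cap R$ and $Y'=Y\cap R$. Given $X_1'=S$, the law of $Y'$ is supported on supersets of $S$. Its relative entropy with respect to the unconditional law is therefore at least $\varphi(S)$. Averaging over $S$ gives $\mathbb E\,\varphi(X_1')\le I(X_1';Y')$. The $X_i'$ are i.i.d., so
$$k\,I(X_1';Y')\le I(X_1',\dots,X_k';Y')\le H(Y')\le\sum_{t\in R}h\big((1-\alpha_t)^k\big).\qquad∎$$

From now on $p\in[0,1]$ is the density of an arbitrary pool, $q=1-p$, and
$$\psi_k(p)=h\big((1-pq^c)^k\big).$$
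Call the pool *dense* if $q^c\le1/e$, and *sparse* otherwise.

**Lemma 3.**

1. *For $x\in[0,1]$ and $k\ge1$, we have $x\,h((1-x)^k)\le2/k$.*
2. *Let $c\le d$, $k=\Omega(d)$ and $0\le j\le c$. Every dense pool satisfies $q^j\psi_k(p)=O(\Lambda^{-j/c})$.*

*Proof.* The first expression is at most $2xe^{-kx/2}\le4/(ek)$.

For the second claim, put $\lambda=\Lambda q^c$. If $\lambda\le1$, then $q^j\le\Lambda^{-j/c}$ and we are done. Otherwise $q^j\le\lambda\Lambda^{-j/c}$, and it suffices to show that $\lambda\psi_k(p)=O(1)$.

Let $x=\ln(1/q^c)\ge1$, so that $p\ge\frac12\min\{1,x/c\}$. By (2),
$$\ell\le1+x+\ln\lambda\le x(2+\ln\lambda).$$
Hence $\Lambda\le2dp(2+\ln\lambda)$, and $dpq^c=dp\lambda/\Lambda\ge\lambda/(4+2\ln\lambda)$. It follows that
$$\lambda\psi_k(p)\le2\lambda e^{-kpq^c/2}\le2\lambda\exp\Big(-\Omega\Big(\frac{\lambda}{2+\ln\lambda}\Big)\Big)=O(1).\qquad∎$$

*Proof of Theorem 3.* Take a design that satisfies (1). A *template* is an association graph on $r+d+1$ abstract roles, one of which is a normal item. Assign an independent, uniformly random item to each role. The assignment fails to be injective with probability at most $4n^{2\theta-1}$. Put
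$$\varepsilon=2n^{-\delta}+4n^{2\theta-1},\qquad\text{so that}\qquad\log(1/\varepsilon)=\Omega(\log n).$$

For a fixed realization of the design, let $p_t=1-q_t$ be the fraction of the items in pool $t$. Let $X_w$ be the set of pools containing the item assigned to role $w$. The sets $X_w$ are i.i.d., with $\Pr\{t\in X_w\}=p_t$.

A *star* is a defective role $u$ together with its set $A$ of inhibitor roles. It is *full* if $|A|=c$. Its *trace* is
$$X(u,A)=X_u\setminus\bigcup_{s\in A}X_s .$$
The positive pools of a template are the union of its traces. We use this as the definition also for non-injective assignments.

Let $G$ be the template with $m$ fully immune defectives and $b=\lfloor r/c\rfloor$ disjoint full stars. If $c$ does not divide $r$, one further star holds the remaining inhibitors. Note that $b\ge\max\{1,d-m-1\}$. Let $F$ be the set of pools with no fully immune defective, so that $\Pr\{t\in F\}=q_t^m$.

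*An information inequality.* Let $U$ consist of the inhibitor roles of $k$ full stars. Let $V$ be the assignment on $U$, and $V'$ the assignment on all other roles. For some realization of the design, with probability at least $1-\varepsilon$ the assignment is injective and is decoded correctly. In that event, the outcome vector $\mathbf y$ and $V'$ determine $V$ up to order. As in Fano's inequality,
$$H(V\mid\mathbf y,V')\le1+\varepsilon kc\log n+\log (kc)!.$$
Since $H(V\mid V')=kc\log n$ and $kc\le n^\theta$, we obtain
$$\sum_tH(\mathbf y(t)\mid V')\ge I(V;\mathbf y\mid V')=\Omega(kc\log n).\tag{10}$$

*A masking inequality.* Let $G'\ne G$ be another template. If the assignment is injective and the two outcome vectors agree, the decoder errs on at least one of the two graphs. So, for some realization of the design, they agree with probability at most $\varepsilon$.

Suppose there is a set of *core* roles with the following properties.

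- The outcomes can differ only on $S_1\cup\dots\cup S_g$, where each $S_i$ is determined by the assignment on the core.
- Each $S_i$ is the intersection of two independent random sets $X^{(i)}$ and $R^{(i)}$, with $\Pr\{t\in X^{(i)}\}=\alpha_t$ and $\Pr\{t\in R^{(i)}\}\le\rho_t$.
- The templates share $gk$ disjoint stars outside the core, whose traces have the same law as each $X^{(i)}$.

Split these stars into $g$ groups of size $k$, and let $Y_i$ be the union of the traces in group $i$. Every pool in $Y_i$ is positive under both templates. So the outcomes agree whenever $S_i\subseteq Y_i$ for all $i$. Given the core, these events are independent, and their joint probability is $2^{-\sum_i\varphi(S_i)}$. Jensen's inequality and Lemma 2 give
$$\frac gk\sum_t\rho_t\,h\big((1-\alpha_t)^k\big)\ge\log\frac1\varepsilon=\Omega(\log n).\tag{11}$$

*First bound.* Use (10) with one full star $(u,A)$. Given $V'$, the outcome of pool $t$ is determined unless $t\in X_u$. In that case it depends only on whether the pool misses $A$. By Lemma 3,
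$$H(\mathbf y(t)\mid V')\le p_th(q_t^c)\le2/c .$$
Thus $T=\Omega(c^2\log n)$. For $d<24$ this implies the other three bounds, so assume $d\ge24$.

*Second bound.* Choose a full star $(u,A)$ and $s\in A$. Obtain $G'$ by replacing $s$ with the normal role $s'$, which turns $A$ into $A'$. The outcomes can differ only on
$$\big(X(u,A)\cap X_{s'}\cap F\big)\ \cup\ \big(X(u,A')\cap X_s\cap F\big).$$

Suppose $m\le d/2$. Let the core consist of $u$, $A$, $s'$ and the fully immune defectives. Apply (11) to the other full stars, with
$$g=2,\qquad k=\lfloor(b-1)/2\rfloor\ge d/8,\qquad\alpha_t=p_tq_t^c,\qquad\rho_t=p_tq_t^m .$$
As $m\ge c$, we have $\rho_t\le\alpha_t$. By Lemma 3, the left side of (11) is at most $4T/k^2$.

Suppose instead $m>d/2$. The outcomes can differ only on $X_u\cap(X_s\cup X_{s'})$. Take the core $\{u,s,s'\}$, and use the fully immune defectives as the shared stars. Then (11) applies with $g=1$, $k=m$, $\alpha_t=p_t$ and $\rho_t=2p_t$. Its left side is again at most $4T/k^2$.

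In both cases $T=\Omega(d^2\log n)$.

*Third bound.* Here $b\ge d-c\ge d/2$. Choose two full stars $(u,A)$ and $(u',A')$, and obtain $G'$ by replacing them with $(u,A')$ and $(u',A)$. The core consists of these two stars and the fully immune defectives.

Suppose $(u,A)$ is active in pool $t$, but the pool is negative under $G'$. Then $t\in F$, the pool misses $u'$, and it meets $A'$. These three conditions define a set $R$ that is independent of $X(u,A)$ and contains $t$ with probability
$$\rho_t=q_t^{m+1}(1-q_t^c).$$
In any pool where the outcomes differ, one of the four stars is active, and the four cases are symmetric. So (11) applies with $g=4$, $\alpha_t=p_tq_t^c$ and $k=\lfloor(b-2)/4\rfloor\ge d/16$. It gives
$$\sum_tq_t^{m+1}(1-q_t^c)\,\psi_k(p_t)=\Omega(d\log n).$$

By Lemma 3, a dense pool contributes $O(\Lambda^{-(m+1)/c})$. A sparse pool has $1-q_t^c\le cp_t\le ec\,\alpha_t$, so it contributes at most $2ec/k=O(c/d)$. The third bound follows.

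*Fourth bound.* Use (10) with all $k=b\ge d/2$ full stars. Fix a pool of density $p$. Let $J\sim\mathrm{Bin}(k,p)$ count the defectives of these stars in the pool, and put $\omega=1-q^c$. Given $V'$, the outcome is determined unless the pool lies in $F$. In that case it depends only on whether some full star is active, which fails with conditional probability $\omega^J$. Hence
$$H(\mathbf y(t)\mid V')\le q^m\,\mathbb E\,h(\omega^J).$$

By concavity, $\mathbb E\,h(\omega^J)\le\psi_k(p)$. So a dense pool contributes $O(\Lambda^{-m/c})$.

A sparse pool has $\omega\le cp<1$. We may assume $p>0$, and then $h(\omega^J)\le J\omega^J\log(e/\omega)$ for every $J\ge0$. Writing $x=kp$, we get
$$\mathbb E\,h(\omega^J)\le kp\,\omega\log\frac e\omega\cdot(1-pq^c)^{k-1}\le\frac{ec}{k}\,x^2e^{-x/e}\log\frac{ek}{cx}=O\Big(\frac{c\ell}{d}\Big).$$
The right side of (10) is $\Omega(cd\log n)$, so the fourth bound follows. ∎

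We now combine the upper and lower bounds.

**Theorem 4.** *Fix $\delta>0$ and $\theta<1/2$. Let $n$ be sufficiently large and $r+d\le n^\theta$.*

- (a) *If $m\ge c$ or $c>d/2$, then $T^*=\Theta((c+d)^2\log n)$.*
- (b) *If $m<c\le d/2$, then $T^*=O(\min\{\Phi,d^2\}\log n)$ and $T^*=\Omega(\min\{\Phi,d^2/\ell\}\log n)$.*
- (c) *If $c\le d/2$ and $m\le(1-\eta)c$ for a fixed $\eta>0$, then $T^*=\Theta(\Phi\log n)$.*
- (d) *If $c$ is fixed, then $T^*=\Theta\big(d^{\min\{2,\,1+(m+1)/c\}}\log n\big)$ for every feasible $r$.*

*Proof.* The upper bounds are Theorem 1 and (3). Part (a) follows from the first two bounds of Theorem 3. For the lower bounds in (b) and (c), we consider two cases.

*Case 1: $\Lambda^{1/c}\le c$.* Then $\Phi\le2cd\Lambda^{m/c}$, and the fourth bound gives (b). Under the hypothesis of (c),
$$cd\Lambda^{m/c}\le d^2(c/d)^\eta\ell^{1-\eta}=O(d^2/\ell),$$
so the same bound gives (c).

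*Case 2: $\Lambda^{1/c}>c$.* Then $\Phi\le2d\Lambda^{(m+1)/c}$. Also $d/c\ge c^{c-1}\ge2^{c-1}$, so $c\le2\ell$, and the third bound gives (b). Moreover,
$$d\Lambda^{(m+1)/c}\le d^2/c^{\,c-m-1}.$$
This is at most $d^2/c$ if $m\le c-2$. If $m=c-1$, the hypothesis of (c) forces $c\le1/\eta$, so it is $O(d^2/c)$. The third bound therefore gives (c).

For fixed $c$ we have $\Lambda=\Theta(d)$. Part (d) follows from (a), and from (c) with $\eta=1/c$. ∎

For $m=0$ and $c\le d/2$, we have $r=\Theta(cd)$ and $\Lambda^{1/c}=\Theta(d^{1/c})$. This gives the second row of Table I. If also $c^c\ge d$, then $T^*=\Theta(r\log n)$. Since there are $\binom nr$ possible inhibitor sets, even fully adaptive designs need this many tests.

Finally, Theorem 2 is optimal when $r$ is proportional to $d$.

**Theorem 5.** *Fix $c\ge3$, $\delta>0$ and $\theta<1/2$. Let $d\to\infty$ with $r=\Theta(d)$, $r\le cd$ and $r+d\le n^\theta$. For all but an $o(1)$ fraction of the association patterns, any non-adaptive design with error probability at most $n^{-\delta}$ on every placement of that pattern has $\Omega(d^{1+1/c}\log n)$ tests.*

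*Proof.* Reveal the sets $\mathcal I(u_1),\mathcal I(u_2),\dots$ of a uniformly random pattern in order. Apply (9) to $u_i$, with $a=c-1$ and with $S$ the union of the earlier sets. For $i\le\min\{d,r/(2Cc)\}$, the set $\mathcal I(u_i)$ consists of $c$ new inhibitors with conditional probability at least $1/2$. So, with probability $1-o(1)$, the pattern has $\Omega(d)$ disjoint full stars.

Apply the proof of the third bound to these stars, with $0$ in place of $m$ and with $F$ the set of all pools. The exchanged template is another placement of the same pattern. The remaining stars are common to both templates and create no new disagreement. The proof gives
$$T=\Omega\big(\min\{d^2/c,\ d\Lambda^{1/c}\}\log n\big)=\Omega(d^{1+1/c}\log n).\qquad∎$$

## V. Conclusion

The non-adaptive cost of learning an IDG with side information is governed by the number $m$ of defectives that could have no inhibitor. Suppose $c$ is fixed, the error probability is polynomially small, and $r+d\le n^\theta$ with $\theta<1/2$. Then the exponent of $d$ is $1+1/c$ at $m=0$, and each unit increase in $m$ raises it by $1/c$ until it reaches $2$. Dense pools are order-optimal below that point. From that point on, the small pools of [1] are order-optimal.

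Three questions remain open.

1. When $c$ grows and $m/c$ tends to $1$ from below, our bounds can differ by a factor $O(\log(d/c))$. What is the exact order there?
2. Do the lower bounds extend to $r+d\ge\sqrt n$?
3. Can $O(\Phi\log n)$ tests be decoded in polynomial time when $c$ grows?
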